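\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}

\title{Loss of Synchronization under Event-triggered Diffusions:\\ The Critical Triggering Gain on Vertex-transitive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Han and Chen synchronize coupled dynamical systems by refreshing the diffusion term of a node when its error reaches $\gamma$ times the square root of the local disagreement energy. We study how large the gain $\gamma$ can be, for identity inner coupling. Let $\lambda_2$ be the algebraic connectivity, $c$ the coupling strength, $L_f$ the Lipschitz constant of the nodes, and $\mu=L_f/(c\lambda_2)<1$. On every connected graph, gains below $(1-\mu)\sqrt{\lambda_2/2}$ make the disagreement decay exponentially as long as the solution exists. Our main result is a converse for the actual triggered system. Consider vertex-transitive graphs with degree $d\to\infty$ and $\lambda_2/d\to0$, and nodes of sufficient dimension (two suffices on Abelian Cayley graphs). For \emph{every} Lipschitz node dynamics, a gain of $(1+\mu+o(1))\sqrt{\lambda_2/2}$ produces a Zeno-free solution that never synchronizes. For any degree this holds up to an absolute factor, provided that $\lambda_2/d$ is below an absolute constant. For integrators, an open set of initial states diverges. For scalar nodes, a fixed gain below one can be kept on all graphs, but the worst-case coupling strength that it requires is exponential in the number of nodes.
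\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{vent-triggered} control replaces continuous feedback by updates that occur only when a sampling error reaches a threshold \cite{Tab}. It has been developed extensively for consensus and synchronization \cite{Dim,Fan,Liu,Bern}; see the survey \cite{Now}. The usual guarantee comes from a Lyapunov inequality in which the sampling error is treated as a worst-case disturbance. Such an argument does not tell whether a larger threshold would really be harmful.

In the scheme of Lu, Han and Chen \cite{LHC}, each node holds its whole diffusion term constant. Their first rule refreshes this term when its error reaches $\gamma z_i$, where $z_i^2$ is the sum of the squared distances from node $i$ to its neighbors. This threshold vanishes only if the entire neighborhood agrees. By contrast, the earlier threshold of \cite{Fan} is proportional to the diffusion term, and vanishes whenever the contributions of the neighbors cancel. The price is that the gain in \cite{LHC} is at most $\lambda_2/\sqrt{\lambda_m}$, a ratio formed from the extreme nonzero Laplacian eigenvalues. On a ring of $m$ nodes this is of order $m^{-2}$.

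To our knowledge, it has not been decided whether the gain must depend on the network at all. Later work, such as \cite{Liu,Bern}, gives sufficient conditions for other rules. The closest negative results that we know concern dead zones of fixed absolute size, which stall consensus at a proportional distance \cite{Cer,WI}. A relative threshold shrinks with the disagreement, so it needs a different argument. Nor is it enough to exhibit a bad disturbance. The errors are generated by the system itself, and they vanish initially and after every update. Indeed, integrators started from the configuration that is worst for the Lyapunov inequality synchronize for every gain (Remark \ref{rem:sym}).

We show that the Lyapunov inequality, once optimized, is nevertheless asymptotically exact. Put $\gamma_0=\sqrt{\lambda_2/2}$, and let $\mu<1$ be as in the abstract.
\begin{enumerate}
\item On every connected graph, gains below $(1-\mu)\gamma_0$ force exponential decay of the disagreement while the solution exists (Theorem \ref{thm1}). This step is elementary. It changes the gain of \cite{LHC} by the factor $\sqrt{\lambda_m/(2\lambda_2)}$.
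\item On vertex-transitive graphs with large degree $d$ and small $\lambda_2/d$, and for nodes of sufficient dimension, a gain of $(1+\mu+o(1))\gamma_0$ fails for every Lipschitz node dynamics (Theorem \ref{thm2}). Under strong coupling the critical gain is therefore asymptotic to $\gamma_0$, whatever the nodes are. Without the large-degree assumption, the order $\gamma_0$ is still correct. In particular, the critical gain of a ring of nodes of dimension at least two has order $1/m$.
\item For scalar nodes and a fixed $\gamma<1$, a coupling strength exponential in $m$ suffices on every connected graph, and is necessary on paths for a saturating node map (Theorem \ref{thm3}). Persistent coupling needs only order $m^2$ there.
\end{enumerate}
The idea of the converse is to concentrate the initial imbalance on a sparse set of nodes. These nodes may keep updating, but they pass their imbalance to so many neighbors that no other node ever reaches its threshold.

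Section II treats vector-valued states and Section III scalar states. Section IV gives examples, one of which shows that the constant printed in \cite[Theorem 1]{LHC} needs a correction. Section V concludes.

\section{Vector-valued States}
Let $\mathcal G$ be a connected undirected graph on $\{1,\dots,m\}$, with Laplacian $L$ and eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_m$. We write $j\sim i$ for adjacency and use Euclidean norms. As in the examples of \cite{LHC}, the inner coupling matrix and the Lyapunov weight are the identity. The network is
\begin{equation}\label{sys}
\dot x^i=f(x^i)-c\,u^i(t),\qquad u^i(t)=q^i(t^i_k)\ \text{ for } t^i_k\le t<t^i_{k+1},\qquad q^i=(Lx)^i=\sum_{j\sim i}(x^i-x^j).
\end{equation}
Here $x^i\in\R^n$, $f$ is locally Lipschitz, $c>0$ and $t^i_0=0$. Define
\[
e^i=q^i-u^i,\qquad z_i=\Big(\sum_{j\sim i}\|x^j-x^i\|^2\Big)^{1/2}.
\]
Node $i$ updates at the first time after $t^i_k$ at which $\|e^i\|$ reaches $\gamma z_i$. Hence
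\begin{equation}\label{rule}
\|e^i(t)\|\le\gamma z_i(t)
\end{equation}
throughout. In \cite{LHC} the update occurs at the last moment up to which (\ref{rule}) holds. The two conventions differ only at tangential contacts, and our arguments apply to both.

Let $V=\sum_i\langle x^i,q^i\rangle$, which is the sum of $\|x^i-x^j\|^2$ over the edges. A solution \emph{synchronizes} if $V(t)\to0$. We say that a gain \emph{fails} if some initial state generates a solution on $[0,\infty)$ that has finitely many updates in bounded intervals and does not synchronize. Thus Zeno behavior is never counted as failure. The \emph{critical gain} $\gamma_c$ is the infimum of the failing gains.

Suppose that, for some $\ell\ge0$,
\begin{equation}\label{quad}
\langle v-w,f(v)-f(w)\rangle\le\ell\|v-w\|^2\qquad\text{for all } v,w\in\R^n .
\end{equation}
This is the $Quad$ condition of \cite{LHC} with $\ell=\alpha-\beta$. In these terms, \cite[Theorem 1]{LHC} admits all $\gamma<(1-\ell/(c\lambda_2))\lambda_2/\sqrt{\lambda_m}$. The following bound uses the standard argument of \cite{Tab,Dim,LHC}.

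\begin{theorem}\label{thm1}
Assume (\ref{quad}) and $0<\gamma<(1-\ell/(c\lambda_2))\gamma_0$, where $\gamma_0=\sqrt{\lambda_2/2}$. On its interval of existence, every solution satisfies
\[
V(t)\le V(0)\exp\{-2[c\lambda_2(1-\gamma/\gamma_0)-\ell]\,t\}.
\]
In particular, $\gamma$ does not fail.
\end{theorem}
\begin{proof}
We have $\sum_iz_i^2=2V$ and $\|q\|^2\ge\lambda_2V$. So (\ref{rule}) gives $\|e\|\le\gamma\sqrt{2V}\le(\gamma/\gamma_0)\|q\|$. Applying (\ref{quad}) on each edge, we obtain
\[
\tfrac12\dot V\le\ell V-c\|q\|^2+c\|q\|\|e\|\le[\ell-c\lambda_2(1-\gamma/\gamma_0)]V.\qedhere
\]
\end{proof}

For the converse, let $\mathcal G$ be vertex-transitive of degree $d\ge2$, and write $\lambda=\lambda_2$. A \emph{unit eigenmap} is a family $\Phi^1,\dots,\Phi^m\in\R^n$ with $L\Phi=\lambda\Phi$ and $\|\Phi^i\|=1$ for all $i$. Let $n_{\mathcal G}$ be the least dimension in which one exists.

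This is the usual spectral representation of a graph \cite{GR}. The projector onto the $\lambda$-eigenspace has constant diagonal by transitivity. An orthonormal basis of that space therefore gives a unit eigenmap after scaling, and $n_{\mathcal G}$ is at most the multiplicity of $\lambda$. On a Cayley graph of an Abelian group, such as a ring or a torus, the characters form an eigenbasis, so $n_{\mathcal G}\le2$. Every unit eigenmap satisfies
\begin{equation}\label{zphi}
z_i(\Phi)^2=\sum_{j\sim i}\big(2-2\langle\Phi^i,\Phi^j\rangle\big)=2\langle\Phi^i,(L\Phi)^i\rangle=2\lambda .
\end{equation}

\begin{remark}\label{rem:sym}
Let $f=0$. At $x=\Phi$, the choice $u=0$ satisfies (\ref{rule}) as soon as $\gamma\ge\gamma_0$, and it would freeze the network. The rule does not make this choice. From $x(0)=\Phi$, all nodes update simultaneously, and the state is divided by $1+\gamma/\gamma_0$ between consecutive updates. This solution synchronizes for every $\gamma$.
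\end{remark}

We break this symmetry by a set $S$ of nodes, with $\emptyset\ne S\ne\{1,\dots,m\}$. We say that $S$ has \emph{parameters} $(p,p',T)$, where $p'<d$, if the following hold:
\begin{itemize}
\item each node outside $S$ has at most $p$ neighbors in $S$;
\item each node of $S$ has at most $p'$ neighbors in $S$;
\item some function $h$ on the nodes, with $0\le h\le T$, vanishes on $S$ and satisfies $Lh\ge1$ outside $S$.
\end{itemize}

\begin{lemma}\label{lem}
Consider (\ref{sys}) with $c=1$ and a node map $g$ of Lipschitz constant $L_g$. Let $\Phi$ be a unit eigenmap with $\|\lambda\Phi^i-g(\Phi^i)\|\le\kappa$ for all $i$. Let $S$ have parameters $(p,p',T)$ with $L_gT<1$, and put $A=T\kappa/(1-L_gT)$. Suppose that some $B>A$ satisfies
\begin{align}
(d-p')(B-A)&>\kappa+L_gB+\gamma\big(\sqrt{2\lambda}+2\sqrt d\,B\big),\label{c1}\\
pB&<\gamma\big(\sqrt{2\lambda}-2\sqrt d\,B\big).\label{c2}
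\end{align}
Then there is an initial state $\bar x$ whose solution exists for all time and has a positive minimum inter-event time. Along it, no node outside $S$ moves or updates after time $0$, and $z_i(t)\ge\sqrt{2\lambda}-2\sqrt d\,B>0$ for all $i$ and $t$.
\end{lemma}
\begin{proof}
We first construct $\bar x$. Let $D$ be the principal submatrix of $L$ indexed by the complement of $S$. Since $\mathcal G$ is connected, $D$ is invertible and $D^{-1}$ has nonnegative entries. From $Dh\ge\mathbf 1$ we get $D^{-1}\mathbf 1\le h\le T$. Consequently, in the norm $\max_{j\notin S}\|\xi^j\|$, the map
\[
\xi\mapsto D^{-1}\big(g(\Phi^j+\xi^j)-\lambda\Phi^j\big)_{j\notin S}
\]
is a contraction with factor $L_gT$. It sends $0$ to a point of norm at most $T\kappa$, so its fixed point $\bar\xi$ has norm at most $A$. Extend $\bar\xi$ by zero on $S$, and put $\bar x=\Phi+\bar\xi$. Then
\[
(L\bar x)^j=g(\bar x^j)\qquad(j\notin S).
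\]
Starting from $\bar x$, each node outside $S$ is therefore at rest until its next update.

Write $\xi(t)=x(t)-\Phi$. Suppose that there is a first time $\tau>0$ at which a node outside $S$ updates, or $\|\xi^i\|=B$ for some $i\in S$. On $[0,\tau]$ we have $\|\xi^i\|\le B$ on $S$ and $\|\xi^j\|\le A$ outside $S$. Since $z_i$ is a seminorm of the configuration, (\ref{zphi}) gives
\begin{equation}\label{zb}
|z_i(t)-\sqrt{2\lambda}|\le2\sqrt d\,B\qquad\text{for all } i.
\end{equation}

For $j\notin S$, only the neighbors in $S$ have moved. Thus, up to time $\tau$,
\begin{equation}\label{sleep}
e^j(t)=-\sum_{i\in S,\ i\sim j}\xi^i(t).
\end{equation}
By (\ref{c2}) and (\ref{zb}), $\|e^j\|\le pB<\gamma z_j$. So $j$ does not update at $\tau$.

Hence $\|\xi^i(\tau)\|=B$ for some $i\in S$. This node obeys
\begin{equation}\label{awake}
\dot\xi^i=-d\,\xi^i+\sum_{j\sim i}\xi^j+g(\Phi^i+\xi^i)-\lambda\Phi^i+e^i .
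\end{equation}
At most $p'$ terms in the sum have norm above $A$, and none has norm above $B$. By (\ref{rule}) and (\ref{zb}), the left derivative of $\|\xi^i\|$ at $\tau$ is at most
\[
-(d-p')(B-A)+\kappa+L_gB+\gamma\big(\sqrt{2\lambda}+2\sqrt d\,B\big).
\]
This is negative by (\ref{c1}), which contradicts the choice of $\tau$.

So all these bounds hold as long as the solution exists. The states and the held values are bounded, and hence so is $\dot q$. The thresholds are bounded below by (\ref{zb}) and (\ref{c2}). An error therefore needs a fixed positive time to grow from zero to its threshold, and the solution extends to $[0,\infty)$.
\end{proof}

\begin{theorem}\label{thm2}
Let $\mathcal G$ be connected and vertex-transitive of degree $d\ge2$, and let $n\ge n_{\mathcal G}$. Let $f:\R^n\to\R^n$ be any map with Lipschitz constant $L_f$, and assume $\mu=L_f/(c\lambda_2)<1$.
\begin{enumerate}
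\item For each $\varepsilon\in(0,1]$ there are $d_\varepsilon$ and $\theta_\varepsilon>0$, depending only on $\varepsilon$, with the following property. If $d\ge d_\varepsilon$ and $\lambda_2\le\theta_\varepsilon d$, then every gain with
\[
(1+\varepsilon)(1+\mu)\gamma_0<\gamma\le\theta_\varepsilon\sqrt d
\]
fails. For $f(x)=L_fx$, the factor $1+\mu$ can be replaced by $1-\mu$.
\item There are absolute constants $C,\theta>0$ such that, for every $d\ge2$, every gain with $C\gamma_0\le\gamma\le\theta\sqrt d$ fails.
\item If $f=0$, then for each gain in 1) or 2) there is a nonempty open set of initial states along whose solutions every $z_i(t)$ tends to infinity.
\end{enumerate}
All these solutions have a positive minimum inter-event time.
\end{theorem}
\begin{proof}
The rule is unchanged when the state is divided by $R>0$ and time is multiplied by $c$. This replaces $c$ by $1$ and $f$ by $g(y)=f(Ry)/(cR)$, with $L_g=\mu\lambda\le\lambda$. Moreover,
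\[
\|\lambda\Phi^i-g(\Phi^i)\|\le(1+\mu)\lambda+\|f(0)\|/(cR).
\]
By taking $R$ large, we may use any $\kappa>(1+\mu)\lambda$ in Lemma \ref{lem}. For $f(x)=L_fx$ we may use any $\kappa\ge(1-\mu)\lambda$. Put
\[
\delta=\gamma\sqrt{2\lambda}=(\gamma/\gamma_0)\lambda .
\]

(1). Let $\eta=\varepsilon/30$ and $\theta_\varepsilon=\eta^2/2$. Put each node in $S$ independently with probability $\eta$. Call a node bad if its number of neighbors in $S$ lies outside $[(1-\eta)\eta d,(1+\eta)\eta d]$. By Chernoff's inequality, this event has probability at most $2\exp(-\eta^3d/3)$. It is mutually independent of all but at most $d(d-1)$ of the other bad events.

The Lov\'asz local lemma \cite{AS} states that events of probability at most $P$, each mutually independent of all but at most $N$ others, can all be avoided if $\mathrm eP(N+1)\le1$. Thus, for $d\ge d_\varepsilon$, some $S$ has no bad node. Taking $h=T$ outside $S$, we see that this set has parameters
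\[
p=p'=(1+\eta)\eta d,\qquad T=\frac1{(1-\eta)\eta d}.
\]

The lower bound on $\gamma$ permits $\kappa=\delta/(1+\varepsilon)\le(1-15\eta)\delta$. Since $\lambda\le\theta_\varepsilon d$, we have $L_gT\le\eta$. Therefore
\[
A\le\frac{1+\eta}{(1-\eta)^2}\,\frac\kappa p\le(1+4\eta)(1-15\eta)\frac\delta p\le(1-11\eta)\frac\delta p .
\]
Choose $B=(1-2\eta)\delta/p$. From $p\ge\eta d$, $\gamma\le\theta_\varepsilon\sqrt d$ and $\lambda\le\theta_\varepsilon d$ we get
\[
2\sqrt d\,B\le\eta\sqrt{2\lambda},\qquad L_gB\le\eta\delta .
\]
Condition (\ref{c2}) follows, because $pB=(1-2\eta)\delta<(1-\eta)\delta$. The right side of (\ref{c1}) is at most $(2+2\eta)\delta<3\delta$. Since $(d-p)/p\ge1/(2\eta)$ and $B-A\ge9\eta\delta/p$, the left side is at least $9\delta/2$. Lemma \ref{lem} applies.

(2). Let $d_1,\theta_1$ be the constants of (1) for $\varepsilon=1$. Set $C=10(4d_1+1)$ and $\theta=\min\{\theta_1,1/(20d_1)\}$. If $d\ge d_1$, then $\gamma>4\gamma_0$ and $\lambda\le\gamma^2\le\theta_1d$, so (1) applies.

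Now let $2\le d<d_1$. Take a maximal set $S$ of nodes with pairwise distances at least three. Every node is within distance two of $S$. Let $h$ equal $0$, $d$ and $d+1$ at distances $0$, $1$ and $2$, respectively. At distance one, $Lh\ge d-(d-1)=1$. At distance two, $Lh\ge1$ as well. So $S$ has parameters $(1,0,d+1)$.

Choose $\kappa=3\lambda$ and $B=0.8\,\delta$. We have $\gamma\sqrt d\le1/20$ and $\lambda\le\gamma^2\le1/(400d)$. Hence
\[
2\sqrt d\,B\le0.1\sqrt{2\lambda},\qquad L_gT\le\tfrac12,\qquad A\le2d_1\kappa .
\]
Also, $\delta\ge C\lambda$ gives $(4d_1+1)\kappa\le0.3\,\delta$. Condition (\ref{c2}) holds because $0.8<0.9$. The left side of (\ref{c1}) is at least $2(B-A)\ge1.3\,\delta+\kappa$, and the right side is below $1.2\,\delta+\kappa$. Again Lemma \ref{lem} applies.

(3). Now $g=0$, and the state $\bar x$ of Lemma \ref{lem} satisfies $(L\bar x)^j=0$ outside $S$. For $s>0$, let $\bar x_s$ agree with $\Phi$ on $S$ and satisfy $(L\bar x_s)^j=-s\bar x_s^j$ outside $S$. This linear system has matrix $D+sI$, so $\bar x_s\to\bar x$ as $s\to0$.

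Take any $x(0)$ in the open ball of radius $s^2$ about $\bar x_s$, and put $y(t)=x(t)/(1+st)$. Below, $o(1)$ refers to $s\to0$ and is uniform in $t$ and $x(0)$. Until a node $j\notin S$ updates, $x^j(t)=x^j(0)-tq^j(0)$. So $y^j(t)$ is a convex combination of $x^j(0)$ and $-q^j(0)/s$, both of which equal $\bar x^j+o(1)$. As long as no node outside $S$ has updated, it follows that
\[
y^j=\bar x^j+o(1),\qquad \frac{e^j}{1+st}=-\sum_{i\in S,\ i\sim j}(y^i-\Phi^i)+o(1)\qquad(j\notin S).
\]
For $i\in S$ we have
\[
\dot y^i=-(Ly)^i+\frac{e^i-sy^i}{1+st},\qquad\frac{\|e^i\|}{1+st}\le\gamma z_i(y).
\]
While $\|y^i-\Phi^i\|\le B$ on $S$, these are (\ref{sleep}) and (\ref{awake}) for $\xi=y-\Phi$, up to terms $o(1)$. Since (\ref{c1}) and (\ref{c2}) are strict, the first-time argument of Lemma \ref{lem} applies to $y$ for small $s$. Hence no node outside $S$ updates, and
\[
z_i(x(t))\ge(1+st)\big(\sqrt{2\lambda}-2\sqrt d\,B\big)\qquad\text{for all } i.
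\]
Finally, $\dot q=O(1+st)$, so the inter-event times are again bounded below.
\end{proof}

A Lipschitz map satisfies (\ref{quad}) with $\ell=L_f$. Theorems \ref{thm1} and \ref{thm2} therefore combine as follows. Along vertex-transitive graphs with $d\to\infty$, $\lambda_2/d\to0$ and $n\ge n_{\mathcal G}$,
\begin{equation}\label{sharp}
1-\mu\ \le\ \frac{\gamma_c}{\sqrt{\lambda_2/2}}\ \le\ 1+\mu+o(1),
\end{equation}
uniformly in $f$ and $c$ with $\mu<1$. For $f(x)=L_fx$ the ratio is $1-\mu+o(1)$, so the dependence on $\mu$ in Theorem \ref{thm1} is optimal too. For arbitrary $d\ge2$, we have $(1-\mu)\gamma_0\le\gamma_c\le C\gamma_0$ whenever $\lambda_2/d\le2\theta^2/C^2$.

\begin{remark}
Part 1) is not tied to the exact triggering instants. Fix $K\ge1$. Allow any mechanism that never updates node $i$ while $\|e^i\|<\gamma z_i$, and always keeps $\|e^i\|\le K\gamma z_i$. It may be random, dynamic or centralized. Part 1) remains true, with constants that also depend on $K$. To see this, replace $\gamma$ by $K\gamma$ in (\ref{c1}) and take $\eta=\varepsilon/(30K)$. Then $B-A\ge9K\eta\delta/p$. The left side of (\ref{c1}) is at least $9K\delta/2$, and the right side is below $3K\delta$.
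\end{remark}

\section{Scalar States}
For $n=1$, the order of the real line gives protection that is absent in the plane. We show that any fixed gain below one can be used, at an exponential cost in coupling strength.

The upper bound uses a weighted sum of the sorted states, a device of Hendrickx and Tsitsiklis \cite{HT}. It is known that averaging with unbalanced, time-varying weights can be exponentially slow \cite{OT}. The new point in the lower bound is that the triggering rule itself produces such a loss on a fixed undirected path. Write $\operatorname{sat}(x)=\max\{-1,\min\{1,x\}\}$.

\begin{theorem}\label{thm3}
Let $n=1$ and $0<\gamma<1$, and put $\Theta=(1+\gamma)/(1-\gamma)$.
\begin{enumerate}
\item Let $\mathcal G$ be any connected graph, and let $f$ satisfy (\ref{quad}). If $c>\frac14\ell m^2\Theta^{m/2}$, then $\max_ix^i-\min_ix^i$ decays exponentially on the interval of existence of every solution. In particular, $\gamma$ does not fail.
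\item Let $\mathcal G$ be the path on an even number $m\ge4$ of nodes, and let $f(x)=\ell\operatorname{sat}(x)$ with $\ell>0$. If
\[
0<c\le\ell\exp\big(\sqrt2\,\gamma(m-6)/6\big),
\]
then $\gamma$ fails. More precisely, some solution comes to rest in a nonsynchronous state after at most one update per node.
\end{enumerate}
\end{theorem}
\begin{proof}
(1). By (\ref{rule}), $|e^i|\le\gamma\sum_{j\sim i}|x^j-x^i|$. We can therefore write
\[
\dot x^i=f(x^i)+c\sum_{j\sim i}a_{ij}(t)(x^j-x^i),\qquad 1-\gamma\le a_{ij}(t)\le1+\gamma .
\]
Choose weights $w_1<\dots<w_m$ with $w_{m+1-k}=-w_k$ and
\begin{equation}\label{w}
w_{k+1}-\gamma|w_{k+1}|=w_k+\gamma|w_k|+1\qquad(1\le k<m).
\end{equation}
Explicitly, the smallest positive weight is $1/(1-\gamma)$ for odd $m$, and half of this for even $m$. Each further positive weight is $\Theta$ times its predecessor plus $1/(1-\gamma)$. The $r$th positive weight is thus at most $r\Theta^r$, and the sum $W$ of the positive weights is at most $\frac14m^2\Theta^{m/2}$.

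Let $y_1\le\dots\le y_m$ be the sorted states, and put $U=\sum_kw_ky_k$. Pairing $k$ with $m+1-k$ gives
\[
w_m(y_m-y_1)\le U\le W(y_m-y_1),\qquad\sum_kw_kf(y_k)\le\ell U .
\]
Two absolutely continuous functions have the same derivative almost everywhere on the set where they agree. Hence, for almost every $t$, $\dot y_k$ is the velocity of the node of rank $k$.

An edge joining ranks $k<l$ contributes to $\dot U$ at most
\[
c(y_l-y_k)\big(w_k+\gamma|w_k|-w_l+\gamma|w_l|\big)\le-c(y_l-y_k).
\]
Here we used (\ref{w}) and the monotonicity of $w\mapsto w-\gamma|w|$. By connectivity, the edge lengths sum to at least $y_m-y_1$. Consequently $\dot U\le-(c/W-\ell)U$, and $c/W>\ell$.

(2). Measure states in units of $\ell/c$ and time in units of $1/c$. The equation becomes $\dot x^j=\operatorname{sat}(\ell x^j/c)-u^j$. Let $m=2N$, and use initial states with $x^{m+1-j}=-x^j$. By symmetry it suffices to follow the nodes $j\le N$.

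We prescribe the initial gaps $\Delta_j=x^{j+1}-x^j$, with $\Delta_0=0$. Then $q^j(0)=\Delta_{j-1}-\Delta_j$ and $x^N(0)=-\Delta_N/2$. Call $j$ \emph{active} if $3\mid j$ and $j\le N-1$. Set
\[
\Delta_j=\begin{cases}\Delta_{j-1}+1,&j\text{ not active},\\ \Delta_{j-1}+1+2a_j,&j\text{ active},\end{cases}
\]
where $a_j>0$ solves
\begin{equation}\label{a}
2a_j=\gamma\sqrt{(\Delta_{j-1}+a_j)^2+(\Delta_{j-1}+1+a_j)^2}.
\end{equation}
The root exists and is unique, since the right side is positive at $a_j=0$ and has slope at most $\sqrt2\gamma<2$.

From (\ref{a}), $a_j\ge(\gamma/\sqrt2)(\Delta_{j-1}+a_j)$. At an active node this gives
\[
\Delta_j\ge\frac{1+\gamma/\sqrt2}{1-\gamma/\sqrt2}\,\Delta_{j-1}\ge \mathrm e^{\sqrt2\gamma}\Delta_{j-1}.
\]
We have $\Delta_2=2$, and there are at least $(m-6)/6$ active nodes. Hence $\Delta_N/2\ge c/\ell$, and the saturation equals $-1$ at and to the left of $x^N(0)$.

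Every inactive node $j\le N$ has $u^j=-1$, so it is at rest until it updates. Active nodes, including their mirror images, are at mutual distance at least three in the path. Their motions can therefore be followed separately.

Fix an active node $j$, and abbreviate $a=a_j$ and $\Delta=\Delta_{j-1}\ge2$. It moves to the right at speed $2a$. After a displacement $s\le a$, its two gaps are $\Delta+s$ and $\Delta+1+2a-s$, so it stays in the saturated region. Its error is $2s$. Moreover, $z_j$ decreases with $s$, because the first gap is the smaller one. By (\ref{a}), the node first reaches its threshold at $s=a$, and it does so transversally. At that moment $q^j=-1$. The node updates to $u^j=-1$ and stops.

During this motion, each of its two neighbors has error of size $s$ and threshold at least $\gamma(\Delta+s)$. With $b=\Delta+a\ge2$, equation (\ref{a}) gives
\[
\frac s{\Delta+s}\le\frac ab=\frac\gamma2\sqrt{1+(1+1/b)^2}<\gamma .
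\]
So no inactive node updates. Once all active nodes have stopped, nothing changes again, and all gaps are positive.
\end{proof}

\begin{remark}
For $\gamma\le1/2$ we have $\Theta^{m/2}\le \mathrm e^{1.1\gamma m}$. The two parts thus agree up to the constant in the exponent and a polynomial factor. As an illustration, take $m=1000$ and the gain $\gamma=0.145$ that \cite{LHC} uses for its ten-node example. Persistent coupling synchronizes the path for $c>\ell/\lambda_2\approx10^5\ell$. The triggered system can stall for every $c\le5\cdot10^{14}\ell$.

With $\ell=0$, part 1) shows that no gain below one fails for scalar integrators. Some assumption on the dimension is therefore necessary in Theorem \ref{thm2}.
\end{remark}

\section{Examples}
\subsection{Chua circuits}
The Chua circuit of \cite{LHC} is piecewise linear, and hence Lipschitz on $\R^3$. For the network simulated there, $\lambda_2=0.8363$, $c=20.3281$ and $\ell=9.1207$. Theorem \ref{thm1} admits every gain below $0.299$, about twice the gain used there.

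Theorem \ref{thm2} applies to these circuits on Abelian Cayley graphs. Since $f(0)=0$, the scale $R$ in its proof is arbitrary, and the failing states can be taken arbitrarily close to the origin. For instance, join each node of a ring to its $r$ nearest nodes on either side. Then $d=2r$, and the first Fourier mode gives $\lambda_2\le4\pi^2r^3/m^2$. So (\ref{sharp}) holds when $r\to\infty$ and $r/m\to0$.

On the plain ring, $\gamma_0=\sqrt2\sin(\pi/m)$, and Lemma \ref{lem} gives an explicit constant. Let $3\mid m$, and let $S$ consist of every third node. Its parameters are $(1,0,1)$. Fix $\mu<1$ and $\chi>3(1+\mu)$, and put $\gamma=\chi\gamma_0$. Choose $\kappa=\kappa_0\lambda$ and $B=b\lambda$ with
\[
1+\mu<\kappa_0<\chi/3,\qquad(3\kappa_0+\chi)/2<b<\chi .
\]
After division by $\lambda$, conditions (\ref{c1}) and (\ref{c2}) tend to $2(b-\kappa_0)>\kappa_0+\chi$ and $b<\chi$ as $m\to\infty$. Both hold. Thus, for these rings and any Lipschitz nodes with $n\ge2$,
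\[
1-\mu\le\frac{\gamma_c}{\sqrt2\sin(\pi/m)}\le3(1+\mu)+o(1).
\]

\subsection{Complete graphs}
Complete graphs lie outside the range of Theorem \ref{thm2}, yet the same constant appears. Let $m\ge4$ be even, and let $n=1$, $f=0$ and $c=1$. Here $\lambda_2=\lambda_m=m$. We claim that every $\gamma>m/\sqrt{2m-2}$ fails, so that
\[
\gamma_0\le\gamma_c\le\sqrt{m/(m-1)}\;\gamma_0 .
\]

Place two outer nodes at $\pm Y$, and half of the remaining nodes at each of $\pm y$. Take $Y(0)=1$ and $y(0)=\eta>0$. The dynamics preserves this symmetry, and $q^i=mx^i$. Until the inner nodes update, they satisfy
\[
y=\eta(1-mt),\qquad|e^i|=m^2\eta t,\qquad z_i^2=(2m-2)y^2+2Y^2 .
\]
Since $\gamma\sqrt{2m-2}>m$, there is $t_1>1/m$, independent of $\eta$, such that $m^2\eta t<\gamma\sqrt{2m-2}\,|y|$ for all $t\ge t_1$.

For the outer nodes, (\ref{rule}) gives $|\dot Y|\le M(|Y|+|y|)$, where $M$ depends only on $m$ and $\gamma$. Hence $Y\ge \mathrm e^{-Mt_1}-\eta mt_1$ on $[0,t_1]$. For small $\eta$, this makes $m^2\eta t<\gamma\sqrt2\,Y$ on that interval. The inner nodes therefore never update, and $|y|\to\infty$. On bounded time intervals the states are bounded and all thresholds stay away from zero, so there is no Zeno behavior. This proves the claim.

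The first rule of \cite[Theorem 1]{LHC}, as printed in the arXiv version, admits every $\gamma<\sqrt m$ here. It is therefore incorrect as stated. For example, $m=4$, $\alpha=\beta=3.8$ and $\beta'=3.6$ give the failing gain $\gamma=1.8$. The cause is that its proof uses $\sum_iz_i^2=V$ in place of $2V$. In our setting, Theorem \ref{thm1} shows that the printed gain is valid when $\lambda_m\ge2\lambda_2$, and is always valid after division by $\sqrt2$.

\subsection{Other memoryless thresholds}
For oscillatory nodes, a simpler obstruction shows that reshaping the threshold does not remove the dependence on size. On a ring with states in $\mathbb C$, let node $j$ update whenever
\[
(u^j,\ x^{j-1}-x^j,\ x^{j+1}-x^j)\in J,
\]
where $J\subset\mathbb C^3$ is closed and independent of $m$. Assume that $J$ avoids the circle $\{(0,v,-v):|v|=1\}$. Otherwise a node that has just updated in one of these nonsynchronous states would be ordered to update again at once.

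Take $f(x)=\mathrm i\omega x$ with $\omega>0$, and fix any $c>0$. Persistent coupling synchronizes every such ring. Start from the regular $m$-gon with unit sides centered at the origin, so that $|u^j|=\sqrt{\lambda_2}$. In the absence of updates, $x(t)=a(t)x(0)$, where $\dot a=\mathrm i\omega a-c\lambda_2$ and $a(0)=1$. Thus $|a(t)-\mathrm e^{\mathrm i\omega t}|\le2c\lambda_2/\omega$ for all $t$.

As $m\to\infty$, the triple seen by each node approaches the above circle, uniformly in time. The circle has positive distance from $J$. So on all large rings no node ever updates, and this solution does not synchronize.

\section{Conclusion}
We have bounded the admissible gain of the local-energy rule of \cite{LHC} from both sides, for identity inner coupling. On vertex-transitive graphs with large degree and small $\lambda_2/d$, and for Lipschitz nodes of sufficient dimension under strong coupling, the critical gain is asymptotic to $\sqrt{\lambda_2/2}$. For scalar nodes, keeping a fixed gain below one costs a coupling strength that is exponential in the network size in the worst case.

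Our positive results control the disagreement but do not exclude Zeno behavior. Our failing solutions are all Zeno-free, but we have shown that they fill an open set only for integrators. The exact constant on rings, the quantity that determines the critical gain on graphs without symmetry, and the case of a singular inner coupling matrix remain open.

\end{document}
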